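# Divergence of Accelerated DCA-Like on Polynomial Programs, with Application to Accelerated Proximal Gradient Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Accelerated DCA-Like (ADCA-Like) extrapolates along straight lines, while its convex subproblem takes a gradient step in a metric that depends on the position. We ask whether this mismatch can keep the iterates moving forever, and show that it can. We construct a polynomial program on a compact convex subset of $\mathbb R^7$ whose solution set is a closed curve. From an open set of starting points, ADCA-Like accepts every extrapolation and the objective decreases to its global minimum faster than $1/k^2$, yet the iterates go around the curve infinitely often. The step size can be an arbitrarily small fraction of $1/L$. With another DC decomposition of the same objective, the algorithm converges from every starting point. The construction also applies to ADCA, FISTA, APGnc and monotone APG.

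## 1. Introduction

We study the problem

$$\min_{x\in X}\Big\{F(x)=f(x)+\sum_{i=1}^m h_i(g_i(x_i))\Big\},\tag{1}$$

where $X\subset\mathbb R^n$ is closed and convex, $\nabla f$ is $L$-Lipschitz, the $g_i$ are convex, and the $h_i$ are concave and increasing. Le Thi et al. (2018) introduced DCA-Like and ADCA-Like for (1). Under the Kurdyka–Łojasiewicz (KL) assumption, they proved that bounded DCA-Like sequences converge. For ADCA-Like they obtained rates for the objective values, and pointed out that the analysis does not give convergence of the iterates.

When the $g_i$ are smooth, the composite terms act as a preconditioner.

- If they are absent, the subproblem is a Euclidean gradient step.
- If $m=1$ and $h_1(t)=t$, it is a proximal gradient step. To first order, this is a gradient step for $F$ in the metric $\mu\,\mathrm{Id}+\nabla^2g_1(x)$.
- In the t-SNE application of Le Thi et al., the metric is $\mu\,\mathrm{Id}$ plus a graph Laplacian whose weights depend on the current embedding.

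The extrapolation ignores this metric. The momentum is therefore driven by a force that need not be a gradient, and such a force can do work around a closed loop. Can it sustain the motion indefinitely, although the objective decreases at every iteration and the data are polynomial?

Earlier results leave this open. For convex problems, the iterates of Nesterov's method and FISTA converge (Chambolle & Dossal, 2015; Jang & Ryu, 2025; Boţ et al., 2025). For nonconvex KL problems, convergence is known for schemes whose momentum parameter stays away from one or is restarted (Wen et al., 2018; Zhou et al., 2020; Phan & Le Thi, 2021). For schemes that only test the objective value, the guarantees concern limit points and values (Li & Lin, 2015; Li et al., 2017; Phan et al., 2018).

On the negative side, nonconvergent trajectories have been built from flat functions, infinite gluing or Whitney extension (Absil et al., 2005; Bolte & Pauwels, 2022; Tao, 2026). Morteza (2026) does this for Nesterov's flow with damping $\alpha/t$, $\alpha<3$. These techniques do not provide semialgebraic data. Dependence on the splitting has been observed for heavy-ball Frank–Wolfe (arXiv:2612.18620). There the failure is a periodic orbit, which strict descent excludes.

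*Paper's contribution.* We prove that ADCA-Like can diverge on a polynomial program from an open set of starting points, while approaching the global minimizers. This holds for every momentum sequence with $k(1-\beta_k)\to\alpha>1$, which includes the choices of Nesterov and of Chambolle and Dossal. To our knowledge, it is the first semialgebraic example of divergence for ADCA-Like and the related monotone methods. We also prove that the decomposition is responsible: moving the composite term into $f$ restores convergence on the same objective.

Section 2 recalls the algorithms. Section 3 presents the example, and Section 4 treats the second decomposition. Other methods are discussed in Section 5. All proofs are in the supplementary material that follows the references.

## 2. Overview of DCA-Like and ADCA-Like

Assume that the $h_i$ are differentiable, and set $F=+\infty$ outside $X$. Define

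$$T_\mu(v)=\arg\min_{x\in X}\Big\{\frac\mu2\|x-v\|^2+\langle\nabla f(v),x\rangle+\sum_i h_i'(g_i(v_i))\,g_i(x_i)\Big\}.$$

Starting from $w^0=x^0\in X$, iteration $k$ of ADCA-Like is as follows.

1. Set $v^k=w^k$ if $F(w^k)\le F(x^k)$, and $v^k=x^k$ otherwise.
2. Compute $x^{k+1}=T_{\mu_k}(v^k)$, where $\mu_k\ge\mu_0$ is found by backtracking.
3. Set $w^{k+1}=x^{k+1}+\beta_{k+1}(x^{k+1}-x^k)$.

DCA-Like is the case $\beta_k=0$. If $\mu_0\ge L$, the backtracking test always succeeds at once, so $\mu_k=\mu_0$. Only this case occurs below, and we write $T=T_{\mu_0}$.

We allow any momentum sequence such that

$$\beta_k\in[0,1],\qquad k(1-\beta_k)\to\alpha\in(1,\infty).\tag{2}$$

The original choice is $\beta_k=(t_{k-1}-1)/t_k$, with $t_0\ge1$ and $t_{k+1}=\big(1+\sqrt{1+4t_k^2}\big)/2$. It has $\alpha=3$.

Suppose that $X$ is compact, the data are semialgebraic, and the $h_i'$ are locally Lipschitz. Theorems 2–4 of Le Thi et al. (2018) then give the following.

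(i) Every DCA-Like sequence converges to a critical point.

(ii) For ADCA-Like, $F(x^k)-F(x^{k+1})\ge\frac{\mu_0}2\|x^{k+1}-v^k\|^2$, every limit point is critical, and $F(x^k)-\lim_jF(x^j)=O(k^{-\tau})$ for some $\tau>1$.

## 3. Divergence of ADCA-Like

From now on $m=1$, $h_1(t)=t$ and $g=g_1$, so that $F=f+g$. We write $a_k\asymp b_k$ if $a_k/b_k$ eventually lies between two positive constants.

**Theorem 1.** *Assume (2) and let $0<L<\mu_0$. Let $\nu=1/N$, where $N>\max\{6,5/(\alpha-1)\}$ is an integer. There exist a compact convex semialgebraic set $X\subset\mathbb R^7$, polynomials $f$ and $g$, and a nonempty open set $\mathcal U\subset X$ with the following properties.*

*(i) On $X$, the function $g$ is convex, and the Hessians of $f$, $g$ and $F$ have norm at most $L$.*

*(ii) We have $\min_XF=0$, and the set of minimizers is a smooth closed curve.*

*(iii) For every $x^0\in\mathcal U$, ADCA-Like has $v^k=w^k$ and $\mu_k=\mu_0$ for all $k$. Moreover,*

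$$F(x^k)\asymp k^{-2-2\nu},\qquad \|x^{k+1}-x^k\|\asymp k^{-1+\nu},$$

*and every point of the curve is a limit point of $\{x^k\}$.*

For the original momentum one may take $N=7$. The objective is then of order $k^{-16/7}$, and the number of turns completed after $k$ iterations is of order $k^{1/7}$.

**Remark 1.** The algorithm uses $f$ and $g$ only on $X$. To meet the global hypotheses of (1), replace $g$ by the supremum of its tangent planes at points of $X$, and extend $f$ from $X$ by Whitney's $C^{1,1}$ theorem. The extension multiplies $L$ by at most a dimensional constant, which is harmless because $L$ is arbitrary. In particular, DCA-Like converges on this program from every starting point.

### 3.1. The polynomial program

The variables are a *rotor* $u=(u_1,u_2)\in\mathbb C^2=\mathbb R^4$, a *regulator* $y\in\mathbb R^2$ and a *clock* $z\in\mathbb R$. Their roles are as follows.

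- The rotor is held near a closed curve. The variable metric converts part of the centripetal force into thrust, which is quadratic in the speed.
- A balance between this thrust and the friction $\alpha/k$ is unstable. The regulator senses the speed and corrects the thrust.
- The clock behaves like $k^{-\nu}$. Its contribution dominates the objective and makes every extrapolation acceptable.

Several classical ideas enter here: the mechanical reading of Nesterov's method (Su et al., 2016), its self-similar solutions for power potentials (Aujol et al., 2019), and the centrifugal governor (Maxwell, 1868).

Let $Ju=(iu_1,2iu_2)$. This map is skew-symmetric for the real inner product. Define

$$R(u)=\tfrac12(|u_1|^2-1),\qquad I(u)=\operatorname{Im}(u_1^2\bar u_2),\qquad \Phi(u)=\tfrac12\big(R(u)^2+|u_2-u_1^2|^2\big).$$

These polynomials are invariant under the rotations $e^{\phi J}$. They vanish on

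$$\Gamma=\{\Phi=0\}=\{(e^{i\phi},e^{2i\phi}):\phi\in\mathbb R\}.$$

Write $\xi=(u,y,z)$ and $B=\{|u|\le2,\ |y|\le1,\ |z|\le z_*\}$. The optimization variable is $x=(u,y,\Lambda z)$ with $\Lambda\ge1$, and $X$ is the image of $B$. We identify each point with its coordinates $\xi$. Derivatives are taken in $\xi$ unless they carry the subscript $x$. Set

$$
\begin{aligned}
S&=\varepsilon\,(cz+y_1+y_2)\,I(u)+\varepsilon^2z^3(b_1y_1+b_2y_2)\,R(u),\\
E&=\varepsilon\Phi(u)+\varepsilon|y|^{2N+4}+\tfrac12z^{2N}(a_1y_1^2+a_2y_2^2),\\
F&=E+\Lambda^2\int_0^zt^{2N+1}P(t)\,dt+z^{4N+4}\langle Q(z),(u,y)\rangle,\\
g&=\tfrac\sigma2\|x\|^2+S,\qquad f=F-g .
\end{aligned}\tag{3}
$$

The constants $a_i,b_i,c$ come from Proposition 1. The polynomials $P:\mathbb R\to\mathbb R$ and $Q:\mathbb R\to\mathbb R^6$, and the number $\Lambda$, come from Proposition 3.

Fix $\sigma\in(0,1/4)$ with $3\sigma/(1-\sigma)\le L/\mu_0$. Multiplying $f,g,L,\mu_0$ by a common positive factor does not change the iterates. We may therefore assume $\mu_0=1-\sigma$ and $L\ge3\sigma$.

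Put $\kappa=\nu(\alpha-1-\nu)>0$. Take $\varepsilon$ and $z_*$ so small that

$$\|\nabla^2S\|\le\sigma\ \text{ and }\ \|\nabla^2E\|\le\sigma/3\ \text{ on }B,\qquad (2N+1)\kappa z_*^{2N}\le\sigma/4.\tag{4}$$

Then $0\preceq\nabla_x^2g\preceq2\sigma\,\mathrm{Id}$ on $X$.

Let $D=\operatorname{diag}(1,\dots,1,\Lambda^{-2})$, and define dual coordinates

$$\hat\xi=(\hat u,\hat y,\hat z)=\xi+D\nabla S(\xi).$$

By the optimality condition of the subproblem, a point $\xi^+\in\operatorname{int}B$ equals $T(w)$ if and only if

$$\hat\xi^+=\hat w-D\nabla F(w).\tag{5}$$

### 3.2. Divergence analysis

To a pair $(\xi^{k-1},\xi^k)$ we attach the angular momentum $\ell_k=\langle J\hat u^k,u^k-u^{k-1}\rangle$ and the rescaled state $\Theta_k=(A,Y,Y',Z,Z')\in\mathbb R^7$, where

$$
\begin{gathered}
A=\tfrac\varepsilon5k^{1-\nu}\ell_k,\qquad (Y,Z)=k^\nu(\hat y^k,\hat z^k),\\
(Y',Z')=k^{1+\nu}(\hat y^k-\hat y^{k-1},\ \hat z^k-\hat z^{k-1}).
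\end{gathered}
$$

We will show that $\Theta_k$ follows a perturbed Euler scheme, with step $1/k$, for the vector field $\mathcal V$ given by

$$
\begin{aligned}
\dot A&=-(\alpha-1+\nu)A+\tfrac65(cZ+Y_1+Y_2)A^2,\\
\dot Y_i&=\nu Y_i+Y_i',\qquad \dot Y_i'=-(\alpha-1-\nu)Y_i'+b_iZ^3A^2-a_iZ^{2N}Y_i,\\
\dot Z&=\nu Z+Z',\qquad\ \ \dot Z'=-(\alpha-1-\nu)Z'-\kappa Z^{2N+1}.
\end{aligned}\tag{6}
$$

**Proposition 1.** *There exist $a_1,a_2>0$ and $b_1,b_2,c\in\mathbb R$, depending only on $\alpha$ and $\nu$, for which (6) has an equilibrium $\Theta^*=(1,Y^*,-\nu Y^*,1,-\nu)$ whose eigenvalues all have negative real part.*

By Lyapunov's theorem, there are an inner product $\langle\cdot,\cdot\rangle_\circ$ and numbers $\rho,\lambda_0>0$ such that

$$\langle\mathcal V(\Theta),\Theta-\Theta^*\rangle_\circ\le-\lambda_0\|\Theta-\Theta^*\|_\circ^2\quad\text{whenever }\|\Theta-\Theta^*\|_\circ\le\rho.\tag{7}$$

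We shrink $\rho$ so that $A,Z\in[1/2,2]$ and $Z'\le-\nu/2$ on this ball.

The distance from the rotor to $\Gamma$ is measured by the invariant map

$$n(u)=\big(R(u),\ u_1^2\bar u_2-|u_1|^4\big)\in\mathbb R\times\mathbb C=\mathbb R^3 .$$

Its zero set is $\Gamma$, and its Jacobian $n'$ has rank $3$ there. The difference $|n|^2-2\Phi=(|u_1|^4-1)|u_2-u_1^2|^2$ vanishes to third order on $\Gamma$. Hence, for $|u|\le2$,

$$\operatorname{dist}(u,\Gamma)=O(|n(u)|),\qquad \nabla\Phi=n'^{\top}n+O(|n|^2).\tag{8}$$

By invariance, the symmetric matrix

$$\mathcal H=\varepsilon\,n'\big(\mathrm{Id}-2\varepsilon^2\nabla I\,\nabla I^\top\big)^{-1}n'^\top$$

is constant along $\Gamma$. We decrease $\varepsilon$ so that its eigenvalues $h$ lie in $(0,1)$. The roots of $\lambda^2-2(1-h)\lambda+(1-h)$ have modulus $\sqrt{1-h}$. Consequently, the linear map

$$(n_1,n_0)\mapsto\big((\mathrm{Id}-\mathcal H)(2n_1-n_0),\ n_1\big)\tag{9}$$

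contracts some norm $|\cdot|_*$ by a factor $q<1$.

Put $r_k=k^{\nu-1}$. For a constant $C_0$, let $\mathcal T_k$ be the open set of pairs $(\xi^{k-1},\xi^k)\in(\operatorname{int}B)^2$ such that

$$\|\Theta_k-\Theta^*\|_\circ<\rho,\qquad |(n(u^k),n(u^{k-1}))|_*<C_0r_k^2,\qquad |u^k-u^{k-1}|<k^{-1/2}.$$

For such a pair and large $k$, let $\tilde u^j$ be the point of $\Gamma$ nearest to $u^j$, and define $\Delta_k\in(-\pi,\pi]$ by $\tilde u^k=e^{\Delta_kJ}\tilde u^{k-1}$. We write $z(w)$ for the clock coordinate of a point $w$.

The next result shows that these sets trap the iteration.

**Proposition 2.** *There exist $C_0,K_0,\Lambda_0,\omega,c_1>0$ with the following property. Let $k\ge K_0$, $\Lambda\ge\Lambda_0$ and $\bar z\in(0,z_*]$. Suppose that*

$$|P-\kappa|\le\omega\quad\text{and}\quad|Q|+|Q'|\le1\qquad\text{on }[0,\bar z].\tag{10}$$

*If $(\xi^{k-1},\xi^k)\in\mathcal T_k$ and $w^k=\xi^k+\beta_k(\xi^k-\xi^{k-1})$, then the following statements hold.*

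*(i) We have $w^k\in\operatorname{int}B$, $\ 0<z(w^k)<z^k<z^{k-1}$, and $r_k/(3\varepsilon)\le\Delta_k\le3r_k/\varepsilon$.*

*(ii) If $z(w^k)\le\bar z$, then $(\xi^k,T(w^k))\in\mathcal T_{k+1}$ and $|T(w^k)-w^k|=O(r_k^2)$ in the coordinates $\xi$, uniformly in $\Lambda,P,Q,\bar z$.*

*(iii) If $z^k\le\bar z$, then $F(w^k)\le F(\xi^k)-c_1\Lambda^2k^{-3-2\nu}$.*

The algorithm starts with zero momentum, so it must first be steered into the trap. This is the purpose of $P$ and $Q$.

**Proposition 3.** *There exist $K\ge K_0$, $\bar z\in(0,z_*]$, polynomials $P,Q$ satisfying (10), and a nonempty open set $\mathcal U_0\subset B$ such that the following hold for all sufficiently large $\Lambda$.*

*(i) On $B$ we have $\|\nabla_x^2F\|\le\sigma$ and $F\ge\varepsilon\Phi(u)+\varepsilon|y|^{2N+4}+z^{2N+2}$. Moreover, $z\,\partial_zF>0$ when $z\ne0$.*

*(ii) For $\xi^0\in\mathcal U_0$, ADCA-Like has $v^k=w^k$ for $k\le K$. It reaches $(\xi^K,\xi^{K+1})\in\mathcal T_{K+1}$ with $z^{K+1}\le\bar z$.*

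## 4. Convergence under another decomposition

The thrust in (6) comes from $S$, which appears in $f$ and $g$ but cancels in $F$. Without it, the rotation cannot be sustained.

**Theorem 2.** *Let $X$, $F$, $\mu_0$ and $\{\beta_k\}$ be those constructed for Theorem 1. Apply ADCA-Like with the pair $(F,0)$ in place of $(f,g)$. Then $\{x^k\}$ converges for every $x^0\in X$.*

The first DC components of the two decompositions are $\frac{\mu_0}2\|x\|^2+\chi_X$ and $\frac{\mu_0}2\|x\|^2+g+\chi_X$, where $\chi_X$ is the indicator function of $X$. Their Hessians differ by a relative amount at most $L/\mu_0$, which can be as small as we wish.

## 5. Application to accelerated proximal gradient methods

For our program, $T$ is the proximal gradient map of $f+(g+\chi_X)$ with step size $1/\mu_0<1/L$. Several well-known methods differ from ADCA-Like only in their momentum sequence and in how they accept an extrapolation.

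**Corollary 1.** *The polynomial program can be chosen so that the divergence and the rates in Theorem 1 hold for any one of the following methods, with step size $1/\mu_0$:*

- *FISTA (Beck & Teboulle, 2009), including the momentum of Chambolle and Dossal (2015);*
- *ADCA (Phan et al., 2018), with any memory length and second DC component $\frac{\mu_0}2\|x\|^2-f$;*
- *APGnc (Li et al., 2017);*
- *monotone APG (Li & Lin, 2015).*

## 6. Conclusions

The convergence theorem for DCA-Like does not extend to ADCA-Like, even for polynomial data, small steps and almost every starting point. Monotone convergence of the values to the global minimum at an accelerated rate does not help. Whether the iterates converge can depend on the DC decomposition alone.

Our example depends on the momentum sequence, and $P$ and $Q$ are obtained by approximation rather than by explicit formulas. We do not claim that dimension seven is minimal. We also do not know whether the Laplacian metric of t-SNE can produce the same behavior.

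## Supplementary material

### A. Proof of Proposition 1

Put $\gamma=(\alpha-1)/2$ and $\zeta_0=3\gamma/5$. Set

$$m_{1,2}=(5\pm2\sqrt5)\zeta_0^2,\qquad a_i=\gamma^2+m_i .$$

Then $a_i-\kappa=m_i+(\gamma-\nu)^2>0$. For any $b_1,b_2$, the point $\Theta^*$ is an equilibrium if we take

$$Y_i^*=\frac{b_i}{a_i-\kappa},\qquad c=\tfrac56(\alpha-1+\nu)-Y_1^*-Y_2^*.$$

The Jacobian at $\Theta^*$ is block triangular. Its $(Z,Z')$ block has trace $-(\alpha-1-2\nu)<0$ and determinant $2N\kappa>0$.

In the variable $\zeta=\lambda-\nu+\gamma$, the characteristic polynomial of the $(A,Y,Y')$ block is

$$(\zeta-3\gamma)(\zeta^2+m_1)(\zeta^2+m_2)-\tfrac{12}5\big[b_1(\zeta^2+m_2)+b_2(\zeta^2+m_1)\big].$$

We have $3\gamma=5\zeta_0$, $m_1+m_2=10\zeta_0^2$ and $m_1m_2=5\zeta_0^4$. So the coefficients of $\zeta^5,\zeta^4,\zeta^3,\zeta$ agree with those of $(\zeta-\zeta_0)^5$. Since $m_1\ne m_2$, we can choose $b_1,b_2$ to match the other two coefficients. The only eigenvalue of this block is then

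$$\zeta_0+\nu-\gamma=\nu-\frac{\alpha-1}5<0.\qquad\square$$

### B. Proof of Proposition 2

All estimates are uniform over $\mathcal T_k$, over $\Lambda\ge1$ and $\omega\le\kappa/2$, and over $P,Q,\bar z$ satisfying (10). Constants may depend on $C_0$ unless stated otherwise. The symbol $o(\cdot)$ refers to the joint limit $k,\Lambda\to\infty$, $\omega\to0$.

Write $r,\beta,\Delta,w$ for $r_k,\beta_k,\Delta_k,w^k$, and put $d=\xi^k-\xi^{k-1}$. Superscripts $u,y,z$ denote components. Since $0<\nu<1/6$,

$$k^{-2-\nu}=o(r^2),\quad r^2=o(k^{-1-\nu}),\quad r^3=o(k^{-2-\nu}),\quad r^4=o(k^{-3-2\nu}).\tag{11}$$

**Step 1: sizes.** Both $R$ and $I$ are components of $n$. Hence $\hat y-y$ and $\hat z-z$ are $O(r^2)$ at $\xi^k$ and $\xi^{k-1}$. This gives

$$(y^k,z^k)=k^{-\nu}\big((Y,Z)+o(1)\big),\qquad(d^y,d^z)=k^{-1-\nu}\big((Y',Z')+o(1)\big).\tag{12}$$

By (8) and the definition of $\mathcal T_k$, we have $\Delta=O(k^{-1/2})$ and $d^u=\Delta J\tilde u^k+O(\Delta^2+r^2)$. Also $\hat u^k=\tilde u^k+O(k^{-\nu})$ and $|J\tilde u^k|^2=5$. Thus $\ell_k=(5+o(1))\Delta+O(r^2)$, and so

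$$\Delta=\varepsilon^{-1}r\,(A+o(1)),\qquad d^u=\Delta Ju^k+O(r^2).\tag{13}$$

This proves (i) and shows that $|d|=O(r)$.

**Step 2: the extrapolated point.** For any fixed polynomial $\psi$, Taylor's formula at $\xi^k$ gives

$$\psi(w)=\psi(\xi^k)+\beta\big(\psi(\xi^k)-\psi(\xi^{k-1})\big)+\tfrac{\beta(1+\beta)}2\,\psi''(\xi^k)[d,d]+O(r^3).\tag{14}$$

In particular, with $n_j=n(u^j)$,

$$n(w^u)=2n_k-n_{k-1}+n''(u^k)[d^u,d^u]+o(r^2)=O(r^2).\tag{15}$$

Differentiating $I(e^{\phi J}u)=I(u)$ twice gives $I''[Ju,Ju]=-\langle\nabla I,J^2u\rangle=6I$, which is $O(r^2)$ at $u^k$. By (13), we also have $R'[d^u]=O(r^2)$ and $R''[d^u,d^u]=\Delta^2+O(r^3)$. Therefore, at $\xi^k$ and for every cubic monomial $M(y,z)$,

$$I''[d,d]=O(r^3),\qquad(MR)''[d,d]=M(y^k,z^k)\Delta^2+O(r^3).\tag{16}$$

**Step 3: the subproblem.** In Steps 3–7 we assume $z(w)\le\bar z$. From (3), (8), (10) and (12),

$$
\begin{aligned}
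\nabla_uF(w)&=\varepsilon\nabla\Phi(w^u)+O(k^{-4})=\varepsilon\,n'(\tilde u^k)^\top n(w^u)+o(r^2),\\
\partial_{y_i}F(w)&=k^{-2-\nu}\big(a_iZ^{2N}Y_i+o(1)\big),\\
\Lambda^{-2}\partial_zF(w)&=k^{-2-\nu}\big(\kappa Z^{2N+1}+o(1)\big).
\end{aligned}\tag{17}
$$

Thus $D\nabla F(w)=O(r^2)$. With $s=\xi^+-w$, equation (5) reads

$$s=-D\nabla F(w)-D\big(\nabla S(w+s)-\nabla S(w)\big).\tag{18}$$

For large $k$, the ball of radius $2|D\nabla F(w)|$ about $w$ lies in $\operatorname{int}B$. By (4), the right side of (18) is a contraction of the corresponding ball in $s$. Its fixed point gives $\xi^{k+1}=T(w)$, with $s=O(r^2)$.

**Step 4: distance to $\Gamma$.** Between $w$ and $w+s$, the Hessian of $S$ equals $\nabla^2S(\tilde u^k,0,0)+o(1)$. The latter matrix only couples $u$ with each $y_i$, through $\varepsilon\nabla I$, and $u$ with $z$, through $\varepsilon c\nabla I$. So (17) and (18) give

$$
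\begin{gathered}
s^z=o(r^2),\qquad s^{y_i}=-\varepsilon\langle\nabla I,s^u\rangle+o(r^2),\\
(\mathrm{Id}-2\varepsilon^2\nabla I\,\nabla I^\top)s^u=-\varepsilon\,n'^\top n(w^u)+o(r^2),
\end{gathered}
$$

with derivatives evaluated at $\tilde u^k$. Hence $n_{k+1}=(\mathrm{Id}-\mathcal H)\,n(w^u)+o(r^2)$. By (9) and (15),

$$|(n_{k+1},n_k)|_*\le\big(qC_0+C_1+o(1)\big)r^2,$$

where $C_1r^2$ bounds the contribution of $n''[d^u,d^u]$. The constant $C_1>0$ can be chosen independently of $C_0$, because (13) gives $|d^u|\le7r/\varepsilon$ for large $k$.

Fix $C_0=2C_1/(1-q)$. Since $r_{k+1}/r_k\to1$, the second condition of $\mathcal T_{k+1}$ holds. The third holds because $u^{k+1}-u^k=O(r)$.

**Step 5: regulator and clock.** The dual coordinates are

$$\hat y_i=y_i+\varepsilon I+\varepsilon^2b_iz^3R,\qquad \hat z=z+\Lambda^{-2}\big(\varepsilon cI+3\varepsilon^2z^2(b_1y_1+b_2y_2)R\big).$$

Apply (14) to them, and use (5), (11)–(13), (16) and (17). We obtain

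$$
\begin{aligned}
\hat y_i^{k+1}-\hat y_i^k&=\beta(\hat y_i^k-\hat y_i^{k-1})+k^{-2-\nu}\big(b_iZ^3A^2-a_iZ^{2N}Y_i+o(1)\big),\\
\hat z^{k+1}-\hat z^k&=\beta(\hat z^k-\hat z^{k-1})+k^{-2-\nu}\big(-\kappa Z^{2N+1}+o(1)\big).
\end{aligned}\tag{19}
$$

**Step 6: rotor.** Rotation invariance gives the identities $\langle\hat u,Ju\rangle=0$ and $\langle\nabla\Phi,Ju\rangle=0$ at every point. Use the first at $\xi^{k+1}$, then (5), and then both identities at $w$:

$$\langle J\hat u^{k+1},s^u\rangle=\langle\hat u^{k+1},Jw^u\rangle=-\langle\nabla_uF(w),Jw^u\rangle=O(k^{-4}).$$

Since $u^{k+1}-u^k=\beta d^u+s^u$, it follows that

$$\ell_{k+1}=\beta\ell_k+\beta\langle J(\hat u^{k+1}-\hat u^k),d^u\rangle+O(k^{-4}).\tag{20}$$

By (12) and (13), $\xi^{k+1}=(e^{\Delta J}u^k,y^k,z^k)+O(k^{-1-\nu})$. The map $\xi\mapsto\hat u$ is Lipschitz and commutes with the rotations. Hence

$$\hat u^{k+1}-\hat u^k=\Delta J\hat u^k+O(k^{-1-\nu}).$$

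The inner product in (20) therefore equals $\Delta^2\langle\hat u^k,J^3u^k\rangle+O(k^{-2})$.

Now $J^3u=(-iu_1,-8iu_2)$ is orthogonal to $u$ and to $\nabla R$. Moreover $\langle\nabla I,J^3u\rangle=6\operatorname{Re}(u_1^2\bar u_2)$, which equals $6+O(r^2)$ at $u^k$. We conclude that

$$\ell_{k+1}=\beta\ell_k+6\varepsilon^{-1}k^{\nu-2}\big((cZ+Y_1+Y_2)A^2+o(1)\big).\tag{21}$$

**Step 7: invariance.** Insert $\beta=1-\alpha/k+o(1/k)$ in (19) and (21), and rescale. The result is

$$\Theta_{k+1}=\Theta_k+\frac1k\big(\mathcal V(\Theta_k)+o(1)\big).$$

By (7) and the bound $\|\mathcal V(\Theta)\|_\circ=O(\|\Theta-\Theta^*\|_\circ)$,

$$\|\Theta_{k+1}-\Theta^*\|_\circ\le\Big(1-\frac{\lambda_0}{2k}\Big)\rho+\frac{o(1)}k<\rho$$

once $K_0,\Lambda_0$ are large and $\omega$ is small. This proves (ii).

**Step 8: the test.** Suppose that $z^k\le\bar z$, and compare the terms of $F$ at $w$ and at $\xi^k$.

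- Since $P\ge\kappa/2$, $Z\ge1/2$ and $Z'\le-\nu/2$, the integral term decreases by at least $2c_1\Lambda^2k^{-3-2\nu}$, for a fixed $c_1>0$.
- At both points, $\varepsilon\Phi$ is $O(r^4)$ and the term containing $Q$ is $O(k^{-4})$.
- By (12), the remaining terms change by $O(k^{-3-2\nu})$.

In view of (11), increasing $\Lambda_0$ gives (iii). $\square$

### C. Proof of Proposition 3

We design a finite path, make it an exact orbit of (5) at $\Lambda^{-2}=0$, and then perturb.

**The target.** Choose $u^{K-1}\in\Gamma$ and put $u^K=e^{\varepsilon^{-1}r_KJ}u^{K-1}$. Set $(y^j,z^j)=j^{-\nu}(Y^*,1)$ for $j=K-1,K$. At these two points $n=0$, $\hat y=y$ and $\hat z=z$. Also $\Theta_K\to\Theta^*$ as $K\to\infty$. So this pair lies in $\mathcal T_K$ for large $K$.

Put $\bar z=K^{-\nu}-\frac\nu2K^{-1-\nu}$. Then

$$\bar z-z(w^K)=\big(\tfrac\nu2+o(1)\big)K^{-1-\nu}.\tag{22}$$

We take $K$ so large that this gap exceeds the bound $O(r_K^2)$ in Proposition 2(ii).

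**The path.** Keep $(u^j,y^j)=(u^{K-1},y^{K-1})$ for $j<K$. Define $e_1=1$ and $e_{j+1}=\beta_je_j+1$, so that $1\le e_j\le j$. By (2), the product of the $\beta_j$ over $K/2\le j<K$ is bounded away from zero. Hence $e_K\asymp K$. Set

$$p_*=\frac{z^{K-1}-z^K}{e_K}=O(K^{-2-\nu}),\qquad z^{j-1}=z^j+p_*e_j\quad(1\le j\le K).$$

Then $z^0=O(K^{-\nu})<z_*$ for large $K$. The extrapolated clock values are

$$z(w^j)=z^{j+1}+p_*\qquad(0\le j<K).$$

They are distinct and lie in $(z^K,z^0]$. For $1\le j\le K$, we have $z(w^j)<z^j$ whenever $\beta_j>0$.

**The polynomials.** Let $p_0$ equal $\kappa z^{2N+1}$ for $z\le\bar z$ and $p_*$ for $z\ge z^K$. In between, join these two functions by a smooth convex combination. Both are $O(K^{-2-\nu})$ there, and the interval has length $\frac\nu2K^{-1-\nu}$. So we can arrange $|p_0'|=O(1/K)$ on it. By (4), $|p_0'|\le\sigma/4$ on $[-z_*,z_*]$ for large $K$. We now fix $K$.

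A smooth function on a compact interval can be approximated in $C^1$ by polynomials that interpolate it at finitely many given points. This follows from Weierstrass approximation and a Lagrange correction. Apply it to the smooth positive function $p_0(z)/z^{2N+1}$. We obtain a polynomial $P$ that is positive on $[-z_*,z_*]$ and satisfies (10), and for which $p(z)=z^{2N+1}P(z)$ satisfies

$$|p'|\le\sigma/3\ \text{ on }[-z_*,z_*],\qquad p(z(w^j))=p_*\quad(j<K).$$

Equation (5) is polynomial in the parameter $\Lambda^{-2}$. At $\Lambda^{-2}=0$, its last component is $z^+=z(w)-p(z(w))$, which our path satisfies. Its first six components hold at step $j<K$ for exactly one value of $Q(z(w^j))$. These interpolation points are distinct and lie outside $[0,\bar z]$. We can therefore choose $Q$ with the required values and with (10).

**Perturbation.** The Jacobian $\mathrm{Id}+D\nabla^2S$ of (5) with respect to $\xi^+$ is invertible by (4). By the implicit function theorem, the first $K$ steps with $v^j=w^j$ depend continuously on $(\xi^0,\Lambda^{-2})$ near the designed orbit. Hence there is a neighborhood $\mathcal U_0$ of the designed starting point such that, for large $\Lambda$, these steps stay in $\operatorname{int}B$ and end in $\mathcal T_K$. The strict inequality imposed after (22) also persists. Proposition 2(ii) then gives $(\xi^K,\xi^{K+1})\in\mathcal T_{K+1}$ and $z^{K+1}\le\bar z$.

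As $\Lambda\to\infty$, the function $\Lambda^{-2}F$ converges uniformly on $B$ to $\int_0^zp$, which is strictly increasing for $z>0$. After shrinking $\mathcal U_0$, we thus have $F(w^j)<F(\xi^j)$ for large $\Lambda$, whenever $1\le j\le K$ and $\beta_j>0$. For the other indices $j\le K$, we have $w^j=\xi^j$. This proves (ii).

For (i), the three terms of $F$ in (3) contribute at most $\sigma/3$, $\sigma/3$ and $O(1/\Lambda)$ to $\|\nabla_x^2F\|$. The last bound holds because that term is linear in $(u,y)$. Finally, $E\ge\varepsilon\Phi+\varepsilon|y|^{2N+4}$ and $z\,\partial_zE\ge0$, while $P$ has a positive minimum on $[-z_*,z_*]$. For large $\Lambda$, the integral term therefore dominates the term containing $Q$, both in $F$ and in $z\,\partial_zF$. This gives the remaining inequalities. $\square$

### D. Proof of Theorem 1

Fix $\Lambda\ge\Lambda_0$ as in Proposition 3, and let $\mathcal U$ be the image of $\mathcal U_0$. On $X$ we have $\|\nabla_x^2F\|\le\sigma$ and $0\preceq\nabla_x^2g\preceq2\sigma\,\mathrm{Id}$. Hence $\|\nabla_x^2f\|\le3\sigma\le L$. This proves (i) and shows that $\mu_k=\mu_0$.

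By Proposition 3(i), $F\ge0$ on $X$, with equality exactly on $\Gamma\times\{0\}$. This proves (ii).

Let $x^0\in\mathcal U$. By Propositions 2 and 3 and induction, for every $k>K$ we have $(\xi^{k-1},\xi^k)\in\mathcal T_k$, $z^k\le\bar z$ and $v^k=w^k$. The two rates follow from (11)–(13) and the lower bound on $F$.

The distance from $x^k$ to $\Gamma\times\{0\}$ tends to zero. The angles $\Delta_k$ are positive and tend to zero, and their sum diverges. Hence every point of the curve is a limit point. $\square$

### E. Proof of Theorem 2

**Critical points.** Since $B$ is a product, criticality can be tested block by block. Proposition 3(i) forces $z=0$, and then $y=0$. In the open ball $|u|<2$, the equation $\nabla\Phi=0$ gives $u_2=u_1^2$ and $R\,u_1=0$. So $u=0$ or $u\in\Gamma$.

On the sphere $|u|=2$, consider the derivative of $\Phi$ in the outward direction $(u_1,2u_2)$. It equals

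$$R|u_1|^2+2|u_2-u_1^2|^2.$$

This is positive if $|u_1|>1$, and otherwise it is at least $-\frac18+2(\sqrt3-1)^2>0$. So there is no critical point on the sphere. The critical set consists of the origin and the curve of minimizers.

**Summability.** The map $T$ is now a projected gradient step. With $F_k=F(x^k)$,

$$F_{k+1}\le F(v^k)-\tfrac{\mu_0}2\|x^{k+1}-v^k\|^2,\qquad F(v^k)\le F_k.$$

Thus all limit points are critical and have the same value. If this value is positive, then $x^k\to0$. So assume $F_k\to0$. Then $(y^k,z^k)\to0$ and $\operatorname{dist}(u^k,\Gamma)\to0$, and the projection is eventually inactive.

The Łojasiewicz gradient inequality near the curve gives $F_k-F_{k+1}\ge c'F_{k+1}^{2\theta}$ for large $k$, with some $c'>0$ and $\theta\in(1/2,1)$. This standard recursion yields $F_k=O(k^{-\tau})$, where $\tau=1/(2\theta-1)>1$.

Let $s_k$ be the $u$-component of $x^{k+1}-v^k$. Then $\sum_{j\ge k}|s_j|^2=O(k^{-\tau})$. Summing over $k$ gives the first bound below, and Cauchy–Schwarz on dyadic blocks gives the second:

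$$\sum_kk|s_k|^2<\infty,\qquad\sum_k|s_k|<\infty.\tag{23}$$

The increments $d_k=u^k-u^{k-1}$ satisfy $|d_{k+1}|\le\beta_k|d_k|+|s_k|$. By (2) and (23), $d_k\to0$.

**Convergence of the angle.** For large $k$, write

$$u^k=e^{\phi_kJ}(u_\star+\eta_k),\qquad u_\star=(1,1),\quad \eta_k\perp Ju_\star,\quad|\eta_k|=\operatorname{dist}(u^k,\Gamma),$$

with $\Delta_k=\phi_k-\phi_{k-1}\to0$. The $u$-component of $v^k$ is $\check u^k=u^k+\beta_k'd_k$, where $\beta_k'\in\{0,\beta_k\}$. Since $z^{4N+4}\le F^2$,

$$s_k=-\frac\varepsilon{\mu_0}\nabla\Phi(\check u^k)+O(F_k^2).$$

By (8) and invariance, this implies

$$|\eta_{k+1}|\le C(|s_k|+F_k^2),\qquad\langle J\check u^k,s_k\rangle=O(F_k^2).\tag{24}$$

Put $\ell_k=\langle Ju^k,d_k\rangle=\langle Ju^{k-1},u^k\rangle$. Expanding in $\Delta_k$ gives $\ell_k=(5+o(1))\Delta_k+\langle J\eta_{k-1},\eta_k\rangle$. Consequently,

$$|\Delta_k|+|d_k|\le C\big(|\ell_k|+|\eta_k|+|\eta_{k-1}|\big).\tag{25}$$

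We also have the exact identity

$$\ell_{k+1}=\beta_k'\ell_k+\langle J\check u^k,s_k\rangle-\beta_k'\langle Jd_k,s_k\rangle .$$

Together with (24) and (25), it yields

$$|\ell_{k+1}|\le(\beta_k+C|s_k|)\,|\ell_k|+\delta_k,\qquad\delta_k=C\big(|s_k|^2+|s_{k-1}|^2+|s_{k-2}|^2+F_{k-2}^2\big).$$

By (23) and $\tau>1$, we have $\sum_kk\delta_k<\infty$.

Fix $\alpha'\in(1,\alpha)$. By (2) and (23), for large $j$ and all $k\ge j$,

$$\prod_{j<i\le k}(\beta_i+C|s_i|)\le C'(j/k)^{\alpha'}.$$

Since $\sum_{k\ge j}(j/k)^{\alpha'}=O(j)$, it follows that $\sum_k|\ell_k|<\infty$. Then (23)–(25) give $\sum_k|\Delta_k|<\infty$. Thus $\phi_k$ converges, and so does $x^k$. $\square$

### F. Proof of Corollary 1

Each method has a momentum sequence satisfying (2). Construct the program for that sequence. Along the orbits of Theorem 1, $F(w^k)<F(x^k)$ unless $w^k=x^k$. FISTA has no test, and this inequality passes the tests of ADCA and APGnc. So these three methods generate the same orbits.

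Monotone APG coincides with FISTA as long as $F(T(w^k))<F(T(x^k))$ whenever $w^k\ne x^k$. We verify this condition.

Let $k>K$. Strong convexity of the subproblem gives $\|T(x)-x\|\le\|\nabla_xF(x)\|/\mu_0$. Hence

$$F(x^k)-F(T(x^k))=O\big(\|\nabla_xF(x^k)\|^2\big)=O\big(r_k^4+\Lambda^2k^{-4-2\nu}\big),$$

with constants that are uniform as in Section B. By (11), this is smaller than $c_1\Lambda^2k^{-3-2\nu}$ if $K_0$ was chosen large enough. Since $F(T(w^k))\le F(w^k)$, Proposition 2(iii) gives the condition.

Now let $k\le K$. As $\Lambda\to\infty$, the clock coordinate of $T(\xi)$ is $z-p(z)+O(\Lambda^{-2})$ near the designed path. The map $z\mapsto z-p(z)$ is positive and strictly increasing on $(0,z_*]$, and $\Lambda^{-2}F\to\int_0^zp$ uniformly. Since $z(w^k)<z^k$ whenever $w^k\ne x^k$, the finitely many remaining inequalities hold for small $\mathcal U_0$ and large $\Lambda$. $\square$
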